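# The Critical Step Size of Gradient Descent for Score Matching via Reverse Fisher Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyurin (2026) proved that gradient descent (GD) on the reverse Fisher divergence fits an $n$-component Gaussian mixture to a single Gaussian from every initialization, provided the step size is $O(n/\log n)$. We determine how far this theorem can be improved. In every dimension, the critical step size for global convergence is
$$(2\sqrt\pi+o(1))\,\frac{n}{\sqrt{\log n}}.$$
First, we construct a period-two orbit for every step size above this value. On the line, we show that for some step sizes of this asymptotic value the oscillation persists on an open set of initializations. Second, we prove global convergence below this value. The threshold is larger than the standard smoothness argument permits, and smaller than the local stability threshold, in each case by a factor of order at least $\sqrt{\log n}$. As a consequence, at high accuracy $\varepsilon$ the best constant step size needs $(1+o(1))\,n\sqrt{\log n}/(16\sqrt\pi\,\varepsilon)$ iterations in the worst case. The proof of convergence combines a decomposition of the gradient with a spectral estimate obtained by stochastic localization.

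## 1 Introduction

Score matching fits a student density $p_\mu$ to a teacher density $\bar p$ by comparing the gradients of their logarithms (Hyvärinen, 2005). Averaging the discrepancy over the student gives the *reverse Fisher divergence*
$$\mathcal L_{\rm rev}(\mu)=\mathbb E_{x\sim p_\mu}\|\nabla\log p_\mu(x)-\nabla\log\bar p(x)\|^2 .$$
We study the GD iteration $\mu^{k+1}=\mu^k-\gamma\nabla\mathcal L_{\rm rev}(\mu^k)$ for the student $p_\mu=\frac1n\sum_{i=1}^n\mathcal N(\mu_i,I)$ and the teacher $\bar p=\mathcal N(\bar\mu,I)$ on $\mathbb R^d$. The problem is nonconvex, yet GD with a small step size solves it from every initialization. *How large can the step size be? What goes wrong beyond that point? How many iterations does the best step size need?*

### 1.1 Related work

The closest result is due to Tyurin (2026). For $\gamma\le n/(4+512\log n)$, that paper proves global convergence. With the largest such step size, it obtains $\max_i\|\mu_i^k-\bar\mu\|^2\le\varepsilon$ after $O(n\min\{n,d\}\log n/\varepsilon)$ iterations, plus a logarithmic term. It also proves divergence for step sizes larger than twice the number of components of a factor in a product model. We know of no sharper bound on the admissible step size.

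Shah et al. (2023) and Zhang et al. (2025) analyze GD on the forward Fisher divergence, and Xu et al. (2024) analyze gradient EM with a Gaussian teacher. For the likelihood objective, Wang et al. (2026) obtain nearly linear local convergence by inserting Polyak steps. Our lower bounds concern constant step sizes and do not exclude such methods.

**Oscillations of GD.** Period-two orbits are usually studied just beyond the local stability threshold of a minimizer (Chen & Bruna, 2023; MacDonald & Vidal, 2026). For logistic regression, Meng et al. (2024) construct data sets with cycles below that threshold. Our orbits also occur while the minimizer is stable. They are caused by the abrupt transition in estimating a rare signal from a Gaussian observation, known as the all-or-nothing phenomenon (Reeves et al., 2019).

### 1.2 Motivation and contributions

The logarithm in Tyurin's step size comes from writing GD as $\mathbf Z^{k+1}=(I-\frac{2\gamma}{n}\mathbf B^k)\mathbf Z^k$ and proving $\|\mathbf B^k\|_{\rm op}=O(\log n)$. This suggests that the true threshold is of order either $n/\log n$ or $n$. It is of neither order.

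♠ (**Oscillations**). For every $\gamma\ge(2\sqrt\pi+o(1))\,n/\sqrt{\log n}$ and every $d$, GD has a period-two orbit (Theorem 2.1). For $d=1$, there are step sizes of this asymptotic value at which GD fails on an open set of initializations (Theorem 2.2).

♣ (**Global convergence**). For $\gamma\le(2\sqrt\pi-o(1))\,n/\sqrt{\log n}$, GD converges from every initialization, and the $o(1)$ is uniform in $d$. The explicit condition $\gamma<n/(8+\sqrt{2\log n})$ also suffices (Theorem 3.1).

♦ (**Complexity**). We find the worst-case iteration complexity of the best constant step size, including its leading constant (Corollary 3.6).

♥ (**Proof techniques**). We keep Tyurin's Lyapunov function, but we cannot argue through $\|\mathbf B^k\|_{\rm op}$, because its logarithmic bound is tight (Proposition 3.7). We instead control the gradient through the averaged posterior covariance seen by each component. To obtain the sharp constant, we bound these matrices by stochastic localization (Eldan, 2013; 2020), in the formulation of El Alaoui & Montanari (2022).

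### 1.3 Preliminaries

Throughout, $n\ge3$, $L:=\log n$, and $R:=\sqrt{2\log n}$. All implicit constants are absolute. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\zeta$ for a standard normal scalar, and $\ell(t):=1/(1+e^{-t})$. For a unit vector $e$, we put $x_e:=\langle x,e\rangle$.

Let $z_i:=\mu_i-\bar\mu$. Draw $J$ uniformly from $[n]$ and, independently, $\xi\sim\mathcal N(0,I)$. Put $Z:=z_J$ and $X:=Z+\xi$, and define
$$r_i(x):=\mathbb P(J=i\mid X=x),\qquad m(x):=\mathbb E[Z\mid X=x],\qquad C(x):=\operatorname{Cov}(Z\mid X=x).$$
The density $p$ of $X$ satisfies $\nabla\log p=m-x$, and $\nabla m=C$. We omit the argument when it is $X$, and we set $Y:=Z-m$. The symbols $\mathbb E_i$ and $\mathbb P_i$ denote conditioning on $J=i$.

**Proposition 1.1** (Gradient formula; Tyurin, 2026). *We have $\nabla_{\mu_i}\mathcal L_{\rm rev}=\frac2n g_i$, where*
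$$g_i:=\mathbb E_i[m]+u_i,\qquad u_i:=\mathbb E_i[CY].$$
*Hence one step of GD is $z_i^+=z_i-hg_i$ with $h:=2\gamma/n$.*

Write $g:=g_J$. Since $\mathbb E[Y\mid X]=0$ and $\mathbb E[YZ^\top\mid X]=C$,
$$\mathbb Eg=\mathbb EZ,\qquad D_e:=\mathbb E[Z_eg_e]=\mathbb Em_e^2+\mathbb E\|Ce\|^2. \tag{1}$$
The Lyapunov function $S:=\mathbb E\|Z\|^2$ therefore evolves as
$$S^+=S-2hD+h^2\,\mathbb E\|g\|^2,\qquad D:=\mathbb E\langle Z,g\rangle=\mathbb E\|m\|^2+\mathbb E\|C\|_F^2. \tag{2}$$

## 2 Oscillations above the Critical Step Size

We begin with the lower bound. It uses one outlying mean and $n-1$ coincident means.

> **Theorem 2.1** (Period-Two Orbits). *There are numbers $\Lambda_n=\frac{\sqrt{\log n}}{2\sqrt\pi}+O(1)$, all positive, with the following property. For every $d\ge1$ and every $\gamma\ge n/\Lambda_n$, there is an initialization $z^0\ne0$ with $\max_i\|z_i^0\|\le\sqrt{2\log n}$ such that $z^k=(-1)^kz^0$ for all $k$. If also $\gamma<n$, then $\|z_1^0\|>1$.*

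*Proof.* Let $w:=1/n$, fix a unit vector $e$, and consider
$$z_1=(1-w)ae,\qquad z_2=\dots=z_n=-wae,\qquad a\in\mathbb R. \tag{3}$$
With $\sigma:=r_1$, we have $m=(\sigma-w)ae$ and $C=a^2\sigma(1-\sigma)ee^\top$. Thus $g_1=\lambda(a)z_1$, where
$$\lambda(a):=\frac{\mathbb E_1[\sigma]-w+a^2\,\mathbb E_1[\sigma(1-\sigma)^2]}{1-w}. \tag{4}$$
Since $g_2=\dots=g_n$ and $\mathbb Eg=\mathbb EZ=0$, we get $g_i=\lambda(a)z_i$ for every $i$. So GD preserves the line (3) and acts on it by
$$a^+=(1-h\lambda(a))\,a. \tag{5}$$

Under $\mathbb P_1$, we have $\sigma=\ell(a\zeta+a^2/2-\log(n-1))$ with $\zeta=\xi_e$. Hence $\lambda$ is smooth and even, and $\lambda(0)=0$. For $a\neq0$, we also have $\lambda(a)=D/S>0$. Put
$$a_n:=\sqrt{2\log(n-1)},\qquad t(a):=\frac{a_n^2-a^2}{2a},$$
so that $\sigma=\ell(a(\zeta-t(a)))$. Lemma A.1 gives
$$\lambda(a)=\tfrac a2\,\varphi(t(a))+O(1)\qquad(0<a\le a_n+2). \tag{6}$$
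Define $\Lambda_n:=\lambda(a_n)$. By (6), it has the stated size.

If $\gamma\ge n/\Lambda_n$, then $h\lambda(a_n)\ge2$. So $h\lambda(a)=2$ for some $a\in(0,a_n]$, and (5) exchanges $a$ and $-a$.

Finally, if $a\le2$, then $C\preceq I$, so $D\le\mathbb E\|m\|^2+\mathbb E\operatorname{tr}C=S$ and $\lambda(a)\le1$. When $h<2$, the orbit therefore has $a>2$, and $\|z_1^0\|>1$. ∎

The line (3) has measure zero. The next theorem, proved in Appendix C, shows that the failure is not confined to exceptional initializations.

> **Theorem 2.2** (Failure on an Open Set). *Let $d=1$ and let $n$ be large enough. There are a nonempty open set $\mathcal U\subset\mathbb R^n$ and a nonempty open interval of step sizes, each satisfying $n/\gamma=\Lambda_n+O(1)$, such that for these step sizes and all $z^0\in\mathcal U$,*
> $$(-1)^kz_1^k\ge\sqrt{2\log n}-1\qquad\text{for all }k\ge0.$$

### 2.1 Discussion

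A component of weight $1/n$ is hidden under the tail of the other components until its distance from them reaches about $\sqrt{2\log n}$. It then becomes visible within a window of constant width, and the loss rises by order $(\log n)/n$. The gradient in this window is large enough to send the component to its mirror image.

This is a global effect. The Hessian at the minimizer has top eigenvalue $2/n$, so the local stability threshold is $\gamma=n$.

## 3 Global Convergence below the Critical Step Size

We now show that, asymptotically, no configuration in any dimension is worse than a single outlier.

> **Theorem 3.1** (Global Convergence of GD). *There is an absolute constant $c_1\ge4$ such that the following holds with*
> $$K_n:=\min\Big\{8+\sqrt{2L},\ \ \frac{\sqrt L}{2\sqrt\pi}+c_1\big(L\log(eL)\big)^{2/5}\Big\}.$$
> *Let $\delta\in(0,1)$, $\varepsilon\in(0,1]$, and $0<\gamma\le(1-\delta)n/K_n$. For every initialization with $\max_i\|\mu_i^0-\bar\mu\|\le R^0$, GD satisfies $\max_i\|\mu_i^k-\bar\mu\|^2\le\varepsilon$ for all*
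> $$k\ge\frac{n}{4\gamma(1-\gamma/n)}\Big(\frac n{2\varepsilon}+\log\frac1\varepsilon\Big)+O\Big(\frac n\gamma\Big(\frac{n\min\{n,d\}}{\delta}+\log(1+R^0)\Big)\Big).$$

*Proof.* In view of (2), the main task is to bound $\mathbb E\|g\|^2$ by $K_nD$. We do this through the positive semidefinite matrices
$$H_i:=\mathbb E_i[C].$$
The four lemmas below are proved in Appendix B. The first gives bounds that hold for every component of every configuration.

**Lemma 3.2.** *There is an absolute constant $c_0$ such that, for all $i$,*
$$\|H_i\|_{\rm op}\le R+3,\qquad \|u_i\|\le c_0L,\qquad \|z_i-g_i\|\le c_0L.$$

The second says that $u_i$ equals $\frac12H_iz_i$ up to a remainder whose bound involves no logarithm.

**Lemma 3.3.** *We have $u_i=\frac12(H_iz_i+\Delta_i)$, where $\mathbb E\|\Delta_J\|^2\le D$. Moreover, $\mathbb E[m^\top Cm]\le D$ and $\mathbb E[Z^\top H_JZ]\le2D$.*

Fix $\theta\ge0$. If $\|H_i\|_{\rm op}\le\theta$, then $\|H_iz_i\|^2\le\theta\,z_i^\top H_iz_i$. Apply Lemma 3.3 to these components, and $\|u_i\|\le c_0L$ to the others. This gives
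$$\mathbb E\|u_J\|^2\le\Big(\tfrac12+\sqrt{\theta/2}\Big)^2D+c_0^2L^2\,\mathbb P(\|H_J\|_{\rm op}>\theta). \tag{7}$$
Since $\mathbb E\|m\|^2\le D$, we also have
$$(\mathbb E\|g\|^2)^{1/2}\le\sqrt D+(\mathbb E\|u_J\|^2)^{1/2}. \tag{8}$$
With $\theta=R+3$, the probability in (7) vanishes. Hence every configuration satisfies
$$\mathbb E\|g\|^2\le\Big(\tfrac32+\sqrt{\theta/2}\Big)^2D\le(8+R)D.$$

The sharp constant requires a smaller $\theta$, which the next lemma allows for all but a few components.

**Lemma 3.4.** *Suppose that $\max_i\|z_i\|\le\varrho$, and let $\kappa:=1+\log(1+\varrho^2)$. For every $\tau\ge1$,*
$$\mathbb P\Big(\|H_J\|_{\rm op}>\sqrt{L/\pi}+3\tau\Big)\le\frac{3\kappa^2D}{\tau^4}.$$

Take $\varrho:=1+c_0L$, so that $\kappa=O(\log(eL))$. Take $\tau:=(L\kappa)^{2/5}$ and $\theta:=\sqrt{L/\pi}+3\tau$. Since $L^2\kappa^2/\tau^4=\tau$ and $L^{1/4}\le\tau$, inequalities (7) and (8) give $\mathbb E\|g\|^2\le(\frac12\sqrt{L/\pi}+O(\tau))D$. For a suitable $c_1$, we have therefore proved
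$$\mathbb E\|g\|^2\le K_nD\qquad\text{whenever }\max_i\|z_i\|\le\varrho. \tag{9}$$

To obtain a rate, we use a directional version of Tyurin's lower bound on $D$.

**Lemma 3.5.** *Let $\psi(s):=2s^2/(1+2s)$ and $s_e:=\mathbb EZ_e^2$. Then $D_e\ge\psi(s_e)$ for every unit vector $e$.*

Note that $h<1/2$, because $K_n\ge4$. We split the trajectory into three stages.

**Entering a ball.** Since $z_i^+=(1-h)z_i+h(z_i-g_i)$, Lemma 3.2 gives $\|z_i^k\|\le(1-h)^kR^0+c_0L$. So (9) applies for all $k\ge h^{-1}\log(1+R^0)$.

**Global stage.** From then on, (2) and (9) give $S^+\le S-2h\delta D$. Let $q:=\min\{n,d\}$, and sum Lemma 3.5 over $q$ orthonormal vectors whose span contains all the $z_i$. By convexity of $\psi$, we get $D\ge q\,\psi(S/q)$. Lemma A.2, applied to $S/q$, shows that $S\le1/n$ after $O(nq/(h\delta))$ further steps. At all later times, $\|z_i\|\le1$ for every $i$, and so $C\preceq I$.

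**Local stage.** By Jensen's inequality, $\mathbb E[Y\mid X]=0$, and $C\preceq I$,
$$\mathbb Eg_e^2\le\mathbb E(m_e+e^\top CY)^2=\mathbb Em_e^2+\mathbb E[e^\top C^3e]\le D_e.$$
Hence $s_e^+\le s_e-h(2-h)\psi(s_e)$ for every unit vector $e$. By Lemma A.2, we have $s_e\le\varepsilon/n$ for all $e$ after
$$\frac1{h(2-h)}\Big(\frac n{2\varepsilon}+\log\frac1\varepsilon\Big)$$
further steps. The theorem follows from $\max_i\|z_i\|^2\le n\max_es_e$. ∎

Theorems 2.1 and 3.1 locate the critical step size, since both $n/\Lambda_n$ and $n/K_n$ equal $(2\sqrt\pi+o(1))\,n/\sqrt{\log n}$.

They also determine the complexity. Let $\mathcal K$ be the least $k$ such that some constant step size reaches $\max_i\|\mu_i-\bar\mu\|^2\le\varepsilon$ within $k$ iterations from every initialization of radius at most $R^0$. The step size may depend on $n$, $d$, $\varepsilon$, and $R^0$.

> **Corollary 3.6.** *Suppose that $n\to\infty$, $\varepsilon\min\{n,d\}\to0$, and $\sqrt{2\log n}\le R^0\le e^n$. Then*
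> $$\mathcal K=(1+o(1))\,\frac{n\sqrt{\log n}}{16\sqrt\pi\,\varepsilon}.$$

*Proof.* For the upper bound, use Theorem 3.1 with $\delta=\sqrt{\varepsilon\min\{n,d\}}$ and $\gamma=(1-\delta)n/K_n$. The resulting bound is $(1+o(1))\,nK_n/(8\varepsilon)$.

For the lower bound, consider three ranges of step sizes.

If $\gamma\ge n$, place all the $z_i$ at the same unit vector. They are multiplied by $1-h\le-1$ at each step, so the accuracy is never reached.

If $n/\Lambda_n\le\gamma<n$, the orbit of Theorem 2.1 never reaches the accuracy.

If $\gamma<n/\Lambda_n$, start on the line (3) with $a^2=\sqrt\varepsilon$. Under $\mathbb P_1$, we have $\sigma=wU/(1-w+wU)$ with $U=e^{a\zeta+a^2/2}$. By concavity, $\mathbb E_1\sigma\le we^{a^2}$. So (4) gives
$$0\le\lambda(a)\le\frac{2a^2e^{a^2}}{n-1}.$$
By (5) and $h<2/\Lambda_n$, the value of $a$ decreases, and each step increases $a^{-2}$ by at most $(8+o(1))/(n\Lambda_n)$. The accuracy requires $a^{-2}\ge(1-w)^2/\varepsilon$, which takes at least $(1-o(1))\,n\Lambda_n/(8\varepsilon)$ steps. ∎

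### 3.1 Discussion

The limit $2\sqrt\pi$ is approached slowly. For moderate $n$, the useful statement is the explicit one. At $n=100$, it admits $\gamma=9$, whereas the earlier condition requires $\gamma<0.043$.

Two natural approaches cannot prove Theorem 3.1. The first is the descent lemma. Along the line (3), the curvature of the loss is $\frac2n(a\lambda(a))'$. By (6), $a\lambda(a)$ increases by $\Omega(\log n)$ between $a_n-1$ and $a_n$. So the smoothness constant is $\Omega((\log n)/n)$, and the descent lemma covers only $\gamma=O(n/\log n)$.

The second is to improve the bound on Tyurin's matrix, whose entries are
$$\mathbf B_{ij}=\mathbb E_i\big[r_j\,(1+\langle z_j-m,z_i-m\rangle)\big].$$
The following result, proved in Appendix D, rules this out.

**Proposition 3.7.** *For $d\ge n-1$ and large $n$, there is a configuration with $\|\mathbf B\|_{\rm op}=\Omega(\log n)$.*

### 3.2 Proof technique

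We explain the constant in Lemma 3.4. Gaussian integration by parts gives $e^\top H_ie=\mathbb E_i[\xi_em_e]$. If $m$ stayed in a fixed ball of *diameter* $R$, this would be at most $\frac R2\mathbb E|\xi_e|=\sqrt{L/\pi}$. The natural estimate on $m$ only gives a ball of *radius* $R$ around $z_i$, which loses a factor of two.

To recover this factor, we reveal $X$ gradually and let $b$ be the time average of the posterior means. The distance from $b$ to $z_i$ is at most about $R$. Because $b$ is a function of the observations, the error $z_i-m$ is nearly orthogonal to $m-b$. Thus $m$ lies near the sphere with diameter $[b,z_i]$. The center of this sphere is random, and a third-moment matrix inequality bounds its correlation with $\xi$.

## 4 Conclusion

For a Gaussian teacher, global convergence of GD on the reverse Fisher divergence breaks down at the step size $(2\sqrt\pi+o(1))\,n/\sqrt{\log n}$, and a single outlying component attains this threshold. We have proved failure on an open set only for $d=1$ and a narrow interval of step sizes. It remains open whether almost every initialization converges for most step sizes between the threshold and $n$.

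## A Generic Lemmas

**Lemma A.1.** *Let $a>0$, $t\in\mathbb R$, and $\sigma=\ell(a(\zeta-t))$. Then $\mathbb E[\sigma(1-\sigma)^2]=\varphi(t)/(2a)+O(a^{-2})$.*

*Proof.* The expectation equals $a^{-1}\int\ell(v)(1-\ell(v))^2\varphi(t+v/a)\,dv$. The function $\ell(1-\ell)^2=(1-\ell)\ell'$ has integral $1/2$ and exponential tails, and $\varphi$ is Lipschitz. ∎

**Lemma A.2.** *Let $\alpha>0$ and $0<\eta\le\bar s$. Suppose that a nonnegative sequence satisfies $s_0\le\bar s$ and $s_{k+1}\le s_k-\alpha\psi(s_k)$. Then $s_k\le\eta$ for all $k\ge\alpha^{-1}\big(\frac1{2\eta}+\log\frac{\bar s}{\eta}\big)$.*

*Proof.* The sequence is nonincreasing, so we may assume that $s_k>0$. The function $F(s)=\frac1{2s}-\log s$ is convex and decreasing, with $F'=-1/\psi$. By convexity, each step increases $F$ by at least $\alpha$. Thus $F(s_k)\ge\alpha k-\log\bar s\ge F(\eta)$. ∎

## B Missing Steps in the Proof of Theorem 3.1

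We repeatedly use Gaussian integration by parts, $\mathbb E_i[\nabla F(X)]=\mathbb E_i[\xi F(X)]$, and the bound $\|\mathbb E_i[\xi F]\|^2\le\mathbb E_iF^2$. All functions to which we apply them are smooth and grow at most polynomially, as do their derivatives.

### B.1 Proof of Lemma 3.2

Fix a unit vector $e$. The variable $\nu:=X_e-m_e=\mathbb E[\xi_e\mid X]$ satisfies $\mathbb E\exp(t\nu)\le\exp(t^2/2)$ by Jensen's inequality. Since $\mathbb P_i\le n\mathbb P$,
$$\mathbb E_i\nu^2\le\int_0^\infty\min\{1,2n\exp(-t/2)\}\,dt\le2L+4.$$
Therefore
$$e^\top H_ie=\mathbb E_i[\xi_em_e]=1-\mathbb E_i[\xi_e\nu]\le1+\sqrt{2L+4}\le R+3.$$

Next, condition on $J=i$. Put $\delta_j:=z_j-z_i$ and $T:=(\sum_jr_j\|\delta_j\|^2)^{1/2}$, so that $\|Y\|\le T$. Let $M$ be the maximum of $0$ and the variables $\langle\xi,\delta_j\rangle/\|\delta_j\|$ with $\delta_j\ne0$. Multiply the identity
$$\log r_j=\log r_i+\langle\xi,\delta_j\rangle-\tfrac12\|\delta_j\|^2$$
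by $r_j$ and sum over $j$. This gives
$$\tfrac12T^2\le MT-\sum_jr_j\log r_j\le MT+L.$$
Hence $\|Y\|\le2M+R$. Since $\mathbb P_i(M>t)\le n\exp(-t^2/2)$, we obtain $\mathbb E_i\|Y\|^4=O(L^2)$. The remaining two bounds follow from
$$u_i=-\tfrac12\mathbb E_i[\xi\|Y\|^2],\qquad z_i-g_i=\mathbb E_iY-u_i.\qquad∎$$

### B.2 Proof of Lemma 3.3

We first derive an instance of the integrated Bochner identity. Let
$$F:=-\frac{\operatorname{div}(pm)}{p}=\langle m,x\rangle-\|m\|^2-\operatorname{tr}C.$$
Since $C$ is a Hessian, $\nabla\operatorname{tr}C=\operatorname{div}C$. Thus
$$\nabla F=m+Cx-2Cm-\operatorname{div}C.$$
Two integrations by parts against $p$ give
$$\mathbb EF^2=\mathbb E\langle m,\nabla F\rangle,\qquad-\mathbb E\langle m,\operatorname{div}C\rangle=\mathbb E\big[\|C\|_F^2+m^\top C(m-X)\big].$$
Combining them, we get $\mathbb EF^2=D-\mathbb E[m^\top Cm]$. So $\mathbb E[m^\top Cm]\le D$, and
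$$\mathbb E[Z^\top H_JZ]=\mathbb E[Z^\top CZ]=\mathbb E[m^\top Cm]+\mathbb E\|C\|_F^2\le2D.$$

Now define $\Delta_i:=\mathbb E_i[\xi\langle Y,m\rangle]$. Since
$$\nabla_x\langle z_i-m,m\rangle=2C(z_i-m)-Cz_i,$$
we have $\Delta_i=2u_i-H_iz_i$. Finally,
$$\mathbb E\|\Delta_J\|^2\le\mathbb E\langle Y,m\rangle^2=\mathbb E[m^\top Cm]\le D.\qquad∎$$

### B.3 Proof of Lemma 3.4

**The observation process.** Write $\xi=W_1$, where $W$ is a standard Brownian motion independent of $J$. Let $X_s:=sZ+W_s$ for $s\in[0,1]$, and let $(\mathcal F_s)$ be the filtration generated by this process. The posterior probabilities given $\mathcal F_s$ are
$$r_{j,s}\propto\exp\big(\langle z_j,X_s\rangle-\tfrac s2\|z_j\|^2\big).$$
Let $m_s$ and $C_s$ be the posterior mean and covariance of $Z$. Then $m_1=m$ and $C_1=C$, and $C_s$ is the Jacobian of $m_s$ as a function of $X_s$.

We use the following standard fact (El Alaoui & Montanari, 2022, Section 3). The process $\widetilde W_s:=X_s-\int_0^sm_t\,dt$ is an $(\mathcal F_s)$-Brownian motion, and
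$$dr_{j,s}=r_{j,s}\langle z_j-m_s,d\widetilde W_s\rangle. \tag{10}$$
In particular, $dm_s=C_s\,d\widetilde W_s$. Therefore
$$\mathbb E\|m_s\|^2\le\mathbb E\|m\|^2\le D,\qquad\mathbb E\int_0^1\|C_s\|_F^2\,ds\le\mathbb E\|m\|^2\le D. \tag{11}$$

For $s\le t$, estimate $Z_e$ by $\alpha(X_t-X_s)_e$. Given $\mathcal F_s$, this estimator has mean squared error at most $(1-\alpha(t-s))^2\varrho^2+\alpha^2(t-s)$. The posterior mean at time $t$ does at least as well. Minimizing over $\alpha$ gives
$$\mathbb E[C_t\mid\mathcal F_s]\preceq\frac{\varrho^2}{1+(t-s)\varrho^2}\,I. \tag{12}$$
The coefficient in (12) has integral $\kappa-1$ over $t-s\in[0,1]$.

Define
$$b:=\int_0^1m_s\,ds,\qquad Q:=\langle m-Z,m-b\rangle,\qquad\Gamma_s:=(C_s-\tau I)_+,\qquad A_s:=\int_0^s\Gamma_t\,dt,$$
where $(\cdot)_+$ is the positive part of a symmetric matrix.

**Step 1: the distance from $b$ to $z_i$.** Work under $\mathbb P_i$, and put
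$$V:=\int_0^1\|z_i-m_s\|^2ds,\qquad N:=\int_0^1\langle z_i-m_s,dW_s\rangle.$$
Here $d\widetilde W_s=dW_s+(z_i-m_s)\,ds$. So (10) and Itô's formula give
$$0\ge\log r_{i,1}=-L+N+V/2,$$
that is, $V\le R^2-2N$. Since $\mathbb E_iN=0$, it follows that $\mathbb E_iN^2=\mathbb E_iV\le R^2$. Moreover,
$$\|z_i-b\|\le\sqrt V\le\frac{V+R^2}{2R}\le R-\frac NR.$$
Hence, for every unit vector $e$,
$$\mathbb E_i\big[|\xi_e|\,\|z_i-b\|\big]\le R\sqrt{2/\pi}+1=2\sqrt{L/\pi}+1. \tag{13}$$

**Step 2: a bound for each component.** Under $\mathbb P_i$, we have the identity
$$\Big\|m-\frac{z_i+b}2\Big\|^2=\frac14\|z_i-b\|^2+Q.$$
Together with (13), it gives
$$\begin{aligned}e^\top H_ie&=\mathbb E_i\Big[\xi_e\Big(m-\frac{z_i+b}2\Big)_e\Big]+\frac12\mathbb E_i[\xi_eb_e]\\&\le\sqrt{L/\pi}+\frac12+(\mathbb E_i|Q|)^{1/2}+\frac12\mathbb E_i[\xi_eb_e].\end{aligned}$$
Under $\mathbb P_i$, the vector $m_s$ is a function of $W_s$, which is independent of $\xi-W_s$. Integration by parts in $W_s$ and the inequality $C_s\preceq\tau I+\Gamma_s$ give
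$$\mathbb E_i[\xi_eb_e]=\int_0^1s\,\mathbb E_i[e^\top C_se]\,ds\le\tau+\mathbb E_i\|A_1\|_{\rm op}.$$
Since $\tau\ge1$, we conclude that
$$\mathbb E_i|Q|\le\tau^2\ \text{ and }\ \mathbb E_i\|A_1\|_{\rm op}\le2\tau\quad\Longrightarrow\quad\|H_i\|_{\rm op}\le\sqrt{L/\pi}+3\tau. \tag{14}$$

**Step 3: the second moment of $Q$.** Both $m$ and $b$ are $\mathcal F_1$-measurable. Hence
$$\mathbb EQ^2=\mathbb E[(m-b)^\top C(m-b)]\le2\,\mathbb E[m^\top Cm]+2\int_0^1\mathbb E[m_s^\top Cm_s]\,ds.$$
The first term is at most $2D$ by Lemma 3.3. In the second, condition on $\mathcal F_s$ and use (12) and (11) to obtain the bound $2(\kappa-1)D$. Thus
$$\mathbb EQ^2\le2\kappa D. \tag{15}$$

**Step 4: the third moment of $A_1$.** Let $M_3:=\mathbb E\operatorname{tr}A_1^3$, which is finite because $\|C_s\|_{\rm op}\le\varrho^2$. Let $U_s:=\mathbb E[A_1-A_s\mid\mathcal F_s]$. Since $0\preceq\Gamma_t\preceq C_t$, inequality (12) gives $0\preceq U_s\preceq\kappa I$.

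The trace of a product of three symmetric matrices does not depend on their order. We expand $\operatorname{tr}A_1^3$ as a triple integral, order the three times, and condition on the middle one. This gives
$$M_3=6\,\mathbb E\int_0^1\operatorname{tr}(A_s\Gamma_sU_s)\,ds.$$
Differentiating $\operatorname{tr}A_s^3$ gives a second expression,
$$M_3=3\,\mathbb E\int_0^1\|\Gamma_s^{1/2}A_s\|_F^2\,ds.$$
Since $(x-\tau)_+\le x^2/(4\tau)$, inequality (11) yields
$$\mathbb E\int_0^1\|\Gamma_s^{1/2}U_s\|_F^2\,ds\le\kappa^2\,\mathbb E\int_0^1\operatorname{tr}\Gamma_s\,ds\le\frac{\kappa^2D}{4\tau}.$$
By the Cauchy–Schwarz inequality, $M_3\le6(M_3/3)^{1/2}(\kappa^2D/(4\tau))^{1/2}$. Therefore
$$\mathbb E\|A_1\|_{\rm op}^3\le M_3\le\frac{3\kappa^2D}{\tau}. \tag{16}$$

**Step 5: conclusion.** By Markov's and Jensen's inequalities, (15), and (16), the fraction of indices that violate a hypothesis of (14) is at most
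$$\frac{2\kappa D}{\tau^4}+\frac{3\kappa^2D}{8\tau^4}\le\frac{3\kappa^2D}{\tau^4}.\qquad∎$$

### B.4 Proof of Lemma 3.5

Write $s=s_e$ and $c=\mathbb E[e^\top Ce]$. Then $\mathbb Em_e^2=s-c$ and $\mathbb E\|Ce\|^2\ge c^2$, so $D_e\ge s-c(1-c)$.

If $s\ge1$, then $D_e\ge s-\frac14\ge\psi(s)$.

If $s\le1$, compare the posterior mean with the estimator $\frac s{1+s}X_e$. This gives $c\le\frac s{1+s}\le\frac12$, and hence
$$D_e\ge s-\frac s{(1+s)^2}=\frac{s^2(2+s)}{(1+s)^2}\ge\psi(s).\qquad∎$$

## C Proof of Theorem 2.2

We construct an open region that GD maps into its own reflection. All estimates are uniform over this region, and $c>0$ denotes a small absolute constant.

**Step 1: a trapping interval on the line.** On $\mathcal I=[a_n-2,a_n+2]$, we have $t(a)=a_n-a+O(1/a_n)$. So (6) becomes
$$\lambda(a)=\tfrac{a_n}2\,\varphi(a-a_n)+O(1).$$
Let $a_-$ maximize $\lambda$ on $\mathcal I$, with maximum $\lambda_*$. Then $\lambda_*=\Lambda_n+O(1)$, and every $a\in\mathcal I$ with $\lambda(a)\ge\lambda_*-1$ satisfies $a=a_n+o(1)$.

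Put $\eta:=n^{-1/2}$, and let $a_*$ be the first point to the right of $a_-$ at which $\lambda=\lambda_*-3\eta$. Choose any step size with
$$n/\gamma=2/h\in(\lambda_*-2\eta,\ \lambda_*-\eta).$$
Differentiating (4) twice gives $|\lambda''|=O(L^2)$ on $\mathcal I$. The function $\lambda_*-\lambda$ is nonnegative on $\mathcal I$ and at most $3\eta$ on $[a_-,a_*]$. Taylor's formula with increments $\pm\sqrt\eta$ therefore gives $|\lambda'|=O(L^2\sqrt\eta)$ on $[a_-,a_*]$.

Consequently, $T(a):=(h\lambda(a)-1)a$ has derivative $1+o(1)$ on this interval, so it is increasing there. Moreover, $T(a_-)\ge(1+h\eta)a_-$ and $T(a_*)\le(1-h\eta)a_*$. Since $ha_-\ge1$ for large $n$,
$$T([a_-,a_*])\subseteq[a_-+\eta,\ a_*-\eta]. \tag{17}$$

**Step 2: the region.** For a general configuration, define
$$\bar z:=\frac1{n-1}\sum_{j\ge2}z_j,\qquad a:=z_1-\bar z,\qquad y_j:=z_j-\bar z\ \ (j\ge2),\qquad v:=\frac1{n-1}\sum_{j\ge2}y_j^2.$$
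Let $\mathcal R$ be the nonempty open set given by
$$a_-<a<a_*,\qquad\sqrt v<n^{-0.3},\qquad-3<y_j<3+L^2/n\quad(j\ge2).$$
We will show that $z\in\mathcal R$ implies $-z^+\in\mathcal R$.

Translating all the means adds the same amount to every $g_i$. So we may compute $a^+$ and $y_j^+$ from the configuration $(a,y_2,\dots,y_n)$. For this configuration, $g_1=G(a)$ and $g_j=G(y_j)$, where
$$G(y):=\mathbb E\big[m+m'\,(y-m)\big]=\mathbb E\big[(1+y\zeta)m-\tfrac12\zeta m^2\big],$$
and $m$ and $m'$ are evaluated at $y+\zeta$. By (1), the average of the $G(y_j)$ is $\bar G=(a-G(a))/(n-1)$. By Lemma 3.2, $\bar G=O(L/n)$. The update is
$$a^+=a-h(G(a)-\bar G),\qquad y_j^+=y_j-h(G(y_j)-\bar G). \tag{18}$$

**Step 3: comparison with the line.** We have $m=(f'+a\omega)/(f+\omega)$, where
$$f(x):=\frac1{n-1}\sum_{j\ge2}e^{y_jx-y_j^2/2},\qquad\omega(x):=\frac{e^{ax-a^2/2}}{n-1}.$$
Recall that $\sum_jy_j=0$ and $|y_j|\le4$. Jensen's inequality gives $f\ge e^{-v/2}\ge\frac12$, and Taylor's formula in $y_j$ gives $|f-1|+|f'|\le v\,e^{O(1+|x|)}$.

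Let $\sigma:=\omega/(1+\omega)$. When all the $y_j$ vanish, the posterior mean is $m_0:=a\sigma$; let $G_0$ be the corresponding function $G$. From
$$m-m_0-f'=f'\,\frac{1-f-\omega}{f+\omega}+a\sigma\,\frac{1-f}{f+\omega},$$
we obtain
$$|m-m_0-f'|+|m^2-m_0^2|\le(v^2+a^2v\sigma)\,e^{O(1+|x|)}. \tag{19}$$

**Step 4: the outlier.** Since $\sigma\le1$ and $e^{O(a)}=n^{o(1)}$, inequality (19) gives $|G(a)-G_0(a)|\le n^{-0.6+o(1)}$. By (18) and (5), $-a^+=T(a)+o(\eta)$. So (17) gives $-a^+\in(a_-,a_*)$.

**Step 5: the force on the other means.** Let $|y|\le4$. For any $F$ of at most exponential growth, a Gaussian change of measure gives
$$\mathbb E[(\omega F)(y+\zeta)]=\frac{e^{ay}}{n-1}\,\mathbb EF(y+a+\zeta). \tag{20}$$
Using $\sigma\le\omega$ and (20), we see that the errors in (19) contribute $O(v^2)+vn^{-1+o(1)}=O(1/n)$ to $G(y)$. Therefore
$$G(y)=G_0(y)+\mathbb E[(1+y\zeta)f'(y+\zeta)]+O(1/n).$$
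Because $\sum_jy_j=0$, the middle term equals $y\beta(y)$, where
$$\beta(y):=\frac1{n-1}\sum_{j\ge2}y_j^2\,\chi(yy_j),\qquad\chi(t):=\frac{(1+t)e^t-1}t,\quad\chi(0):=2.$$
The function $\chi$ is continuous and positive, so $cv\le\beta(y)\le v/c$. Thus (18) becomes
$$y_j^+=(1-h\beta(y_j))\,y_j-hG_0(y_j)+O(L/n). \tag{21}$$

To evaluate $G_0$, use $\sigma=\omega(1-\sigma)$ and (20). With $\tilde\sigma:=\ell(a(\zeta+y-t(a)))$, we get
$$\begin{aligned}G_0(y)&=\frac{e^{ay}}{n-1}\,\mathbb E\big[a(1-\tilde\sigma)+a^2y(1-\tilde\sigma)^2-a^3\tilde\sigma(1-\tilde\sigma)^2\big]\\&=\frac{a^2e^{ay}}{n-1}\Big(y\Phi(-y)-\tfrac12\varphi(y)+o(1)\Big).\end{aligned} \tag{22}$$
The second line uses $a\to\infty$, $t(a)=o(1)$, and Lemma A.1.

**Step 6: the other means stay confined.** By (22), $|G_0|\le n^{-1+o(1)}$ on $[-4,4]$. So (21) and Minkowski's inequality give
$$\sqrt{v^+}\le(1-chv)\sqrt v+n^{-1+o(1)}\le n^{-0.3}-chn^{-0.9}+n^{-1+o(1)}<n^{-0.3}.$$
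Here we used that $s\mapsto s-chs^3$ is increasing on $[0,n^{-0.3}]$ and that $h=\Theta(L^{-1/2})$.

It remains to check that $-3-L^2/n<y_j^+<3$. By (21), $y_j^+=y_j+o(1)$, so only two cases need attention.

- Suppose that $y_j\ge2$. For $y\in[2,4]$, Mills' inequality gives $y\Phi(-y)\ge\frac{y^2}{1+y^2}\varphi(y)\ge\frac45\varphi(y)$. By (22), $hG_0(y_j)\ge ce^{2a}/n$. Since $L^2=o(e^{2a})$, equation (21) gives $y_j^+<3$.
- Suppose that $y_j\le-2$. By (22), $G_0(y_j)=O(L/n)$. So $y_j^+\ge-3-O(L/n)>-3-L^2/n$.

Thus $-z^+\in\mathcal R$. The GD map is odd, so $(-1)^kz^k\in\mathcal R$ for all $k$ whenever $z^0\in\mathcal R$.

Finally, let $\mathcal U:=\{z\in\mathcal R:|\mathbb EZ|<1/2\}$. By (1), each step multiplies $\mathbb EZ$ by $1-h$. Since $z_1=\mathbb EZ+(1-1/n)a$, every $z^0\in\mathcal U$ satisfies
$$(-1)^kz_1^k\ge(1-1/n)a_--\tfrac12\ge R-1.\qquad∎$$

## D Proof of Proposition 3.7

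The construction follows the idea of Nazarov's (2003) polytopes with large Gaussian surface area. Let $t$ solve $(n-1)\Phi(-t)=1$, so that $t\sim R$ and $\varphi(t)=\Theta(t/n)$. Take $z_1=0$ and $z_j=2te_j$ for orthonormal vectors $e_2,\dots,e_n$. Under $\mathbb P_1$, we have $r_j/r_1=\exp(2t(\xi_j-t))$, where $\xi_j:=\langle\xi,e_j\rangle$.

For $j\ge2$, let $\Omega_j$ be the event that
$$t<\xi_j<t+1/t,\qquad\xi_l\le t\ \text{ for all }l\notin\{1,j\},\qquad\sum_{l\notin\{1,j\}}r_l/r_1\le6.$$
The first condition has probability $\Omega(1/n)$ and is independent of the other two. The second has probability $(1-\frac1{n-1})^{n-2}\ge1/e$. Since
$$\mathbb E\big[\exp(2t(\zeta-t))\,\mathbf 1\{\zeta\le t\}\big]=\Phi(-t)=\frac1{n-1},$$
Markov's inequality shows that the last two conditions hold together with probability at least $1/e-1/6$.

The events $\Omega_j$ are disjoint, so their union has probability $\Omega(1)$. On $\Omega_j$, we have $r_j\ge r_1\ge1/(7+e^2)$ and $\|m\|\ge2tr_j$. Therefore
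$$\|\mathbf B\|_{\rm op}\ge\mathbf B_{11}\ge\mathbb E_1\big[r_1\|m\|^2\big]=\Omega(\log n).\qquad∎$$
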